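# The Slack Tax: Near-Optimal Surface-Area Testing from Rare Double Crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known test of Gaussian surface area (Neeman, 2014) needs $O(1/(\varepsilon\eta^3))$ membership queries to separate sets of area at most $A$ from sets that are $\varepsilon$-far from area $(1+\eta)A$. We prove that two of the three powers of the slack $\eta$ are unnecessary. Once the dimension and $A$ exceed $C\log(1/\varepsilon)$, the query complexity is
$$\widetilde\Theta\!\left(\frac1{\varepsilon(\varepsilon+\eta)}\right)\qquad\text{for every }\eta\in[0,1].$$
The tester is nonadaptive, and the lower bound holds for adaptive testers. The paper has four findings: (1) noise sensitivity can be rounded to surface area at an overhead of $\sqrt{\log(1/\eta)}$ instead of roughly $1/\eta$; (2) a three-point estimator of area has high variance only when area is cheap to remove; (3) the cost stops growing at $\eta\approx\varepsilon$; (4) Gaussian surface area is testable with no slack, using $\mathrm{poly}(1/\varepsilon)$ queries, for every $A$ and in every dimension. To our knowledge, testing without slack was previously known only on the line.

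## 1 Introduction

Buffon's needle measures a boundary by how often a short random segment crosses it. Short needles are accurate but seldom cross. Long needles cross often but miss fine structure. An algorithm that must certify area within a factor $1+\eta$ pays for this tension, and we call the price the *slack tax*. The question matters for learning, since Gaussian surface area controls the cost of agnostically learning a set (Klivans et al., 2008).

Kearns and Ron (1998) began the study of this problem on the line, where Balcan et al. (2012) later removed the slack. Kothari et al. (2014) gave a dimension-free tester for any factor above $4/\pi$. Neeman (2014) reached every factor $1+\eta>1$ with $O(1/(\varepsilon\eta^3))$ queries. Two questions remained. (1) What is the right dependence on $\eta$? (2) Is any slack needed in dimension two or more? We answer the first up to logarithms (Theorem 3), and show that in Gaussian space the answer to the second is no (Corollary 9).

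The starting point is the observation behind the "verification tax" of Wang (2026): when errors are rare, the noise variance *is* the error rate. We apply it to the event that a needle crosses the boundary twice. The variance of our estimator then becomes a geometric quantity, namely the area that vanishes when the set is smoothed. That quantity can be charged against the distance $\varepsilon$.

**Surprise 1: Rounding is almost free** (§3). Neeman's analysis needs needles that cross with probability about $\varepsilon\eta$. Probability about $\varepsilon/\sqrt{\log(1/\eta)}$ suffices. This saves one power of $\eta$.

**Surprise 2: Variance certifies removable area** (§4). Estimating a rate to relative accuracy $\eta$ normally costs $\eta^{-2}$. Here a far set with a noisy estimate must exceed the threshold by a proportionally large margin. This saves a second power.

**Surprise 3: The tax is capped at $\eta\approx\varepsilon$** (§5). Unless $A$ is small, a slack of order $\varepsilon$ comes for free.

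**Surprise 4: Gaussian space never needs slack** (§6). Every set can shed a definite fraction of its area after a small change, even if its boundary is a minimal surface.

**Concrete scale.** Ignore constants and logarithms, and take $n$ and $A$ in the range above. At $\eta=0.01$, the overhead over $1/\varepsilon$ falls from $10^6$ to $10^2$. At $\eta=\varepsilon$, the cost falls from $\varepsilon^{-4}$ to $\varepsilon^{-2}$. At $\eta=0$, where the earlier bound is infinite, the cost is still $\varepsilon^{-2}$.

## 2 The Slack Tax

**Setup.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, with density $\varphi_n$. Write $\varphi,\Phi$ for the one-dimensional density and distribution function, and put $d(F,G)=\gamma(F\triangle G)$. Surface area is the Gaussian perimeter
$$\operatorname{Per}(F)=\int_{\partial^*F}\varphi_n\,d\mathcal H^{n-1},$$
where $\partial^*F$ is the reduced boundary. It is infinite if $F$ does not have locally finite perimeter.

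Fix $A>0$, $\varepsilon\in(0,1/2]$ and $\eta\ge0$. A measurable set $F$ is *$(\varepsilon,\eta)$-far* if every $G$ with $d(F,G)\le\varepsilon$ has $\operatorname{Per}(G)>(1+\eta)A$. A tester queries $f=1_F$. With probability at least $2/3$, it must accept if $\operatorname{Per}(F)\le A$ and reject if $F$ is $(\varepsilon,\eta)$-far. Let $Q=Q(n,A,\varepsilon,\eta)$ be the least worst-case number of queries. It is nonincreasing in $\eta$.

Constants $c,C$ are absolute, and tildes hide only powers of $\log(1/\varepsilon)$. The dimension enters the upper bounds only through
$$\kappa=\min_{1\le r\le n}r\,\varepsilon^{-1/r}\qquad(r\text{ an integer}).$$
Always $1\le\kappa\le1/\varepsilon$ and $\kappa=\widetilde O(\varepsilon^{-1/n})$. If $n\ge\ln(1/\varepsilon)$, then $\kappa\le e\lceil\ln(1/\varepsilon)\rceil$. Halving $\varepsilon$ at most doubles $\kappa$.

**Needles.** Let $X_\theta=X\cos\theta+Z\sin\theta$, with $X,Z$ independent standard Gaussian vectors. This process is stationary. Define
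$$h(\theta)=\Pr[f(X_0)\ne f(X_\theta)],\qquad h_2(\theta)=\Pr[f(X_0)\ne f(X_\theta)\ne f(X_{2\theta})].$$
The inequality of Ledoux (1994) states that
$$N(\theta):=\sqrt{\pi/2}\,\frac{h(\theta)}\theta\le\operatorname{Per}(F).\tag{1}$$
For three bits, $1\{a\ne b\}+1\{b\ne c\}-1\{a\ne c\}=2\cdot1\{a\ne b\ne c\}$. By stationarity,
$$2h(\theta)-h(2\theta)=2h_2(\theta).\tag{2}$$

**Theorem 1 (Adaptive Lower Bound).** *Let $r\ge0$ be an integer. Suppose $n\ge r+1$, $A\ge\max(r,1)$, $2^rA\eta^2\ge320$ and $400(r+1)\varepsilon\le\eta\le1$. Then*
$$Q\ge\frac{10^{-4}}{(r+1)\,\varepsilon\eta}.$$

*Proof sketch.* Two product priors switch on thin tiles, at rates that differ by a factor $1+O(\eta)$. A query seldom hits a tile that is on, so it carries $O((r+1)\varepsilon\eta)$ information. An explicit vector field shows that the extra area is expensive to remove. Full proof: Appendix A.

**Theorem 2 (Nonadaptive Upper Bound).** *For all $n$, $A$ and $\eta\in(0,1]$, nonadaptive testers achieve both*
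$$\text{(a)}\quad Q\le\frac{C\sqrt{\log(2/\eta)}}{\varepsilon\eta^2},\qquad\qquad\text{(b)}\quad Q\le C\log^{5/2}(2/\eta)\left(\frac1{\varepsilon\eta}+\frac{\kappa}{A\eta^2}\right).$$

*Proof sketch.* For (a), estimate $N$ at one small angle and use Theorem 4. For (b), use (2) to write that value as a coarse term plus double-crossing rates at dyadic angles. Subtract a penalty proportional to the variance of the double-crossing estimates. Theorem 6 shows that far sets can afford the penalty. Full proof: Appendix D.

Part (a) improves Neeman's dependence on $\eta$ with no condition on $n$ or $A$. Part (b) leads to the sharp rate.

**Theorem 3 (The Slack Tax).** *Let $\varepsilon\le c$ and $\eta\in[0,1]$. Suppose that $\min(n,A)\ge C\log(1/\varepsilon)$, or that $n$ is arbitrary and $A\ge\varepsilon^{-2}$. Then*
$$Q=\widetilde\Theta\!\left(\frac1{\varepsilon(\varepsilon+\eta)}\right).$$

The proof is in §5.

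## 3 Surprise 1: Rounding Is Almost Free

Inequality (1) cannot be reversed, since a tiny set can have a huge boundary. It can be reversed after a small change to $F$.

**Theorem 4 (Rounding).** *For every measurable $F$, $\theta\in(0,1]$ and $M\ge1$, there is a set $G$ with*
$$d(F,G)\le7M\,h(\theta),\qquad\operatorname{Per}(G)\le\bigl(1+8e^{-M^2/2}\bigr)N(\theta).$$

*Proof sketch.* As in Kothari et al. and Neeman, smooth $f$ and take a level set. Extreme levels may lie far from $F$ and must be discarded. But when they lie far from $F$, they also use up their share of $h(\theta)$, so discarding them costs almost nothing. Full proof: Appendix B.

In Neeman's Theorem 2.1, distance $Mh$ buys a relative loss of about $1/M$, up to a logarithm. His Remark 1.2 raises the question of improving this loss. Theorem 4 makes it decay like $e^{-cM^2}$.

## 4 Surprise 2: Variance Certifies Removable Area

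Smoothing at a large angle may move $F$ by much more than $\varepsilon$. The next theorem lets us carry out a fraction of the smoothing and collect that fraction of the gain.

**Theorem 5 (Patching).** *Let $G_0,G_1$ have finite perimeter, and let $p\in(0,1]$ satisfy $p\,d(G_0,G_1)\le\varepsilon/4$. There is a set $G$ with*
$$d(G,G_0)\le\varepsilon/2,\qquad\operatorname{Per}(G)\le(1-p)\operatorname{Per}(G_0)+p\operatorname{Per}(G_1)+3\kappa\varepsilon.$$

*Proof sketch.* Cut space into small boxes by a randomly shifted grid, and replace $G_0$ by $G_1$ in the most profitable boxes. Seams appear only where the two sets disagree. Full proof: Appendix C.

For $\eta\in(0,1]$, fix the parameters
$$M=\sqrt{2\ln(64/\eta)},\qquad\delta=\frac{\varepsilon}{112M},\qquad\theta_i=\frac{2^i\delta}{\sqrt{2/\pi}\,A},\qquad\beta=\frac{3\kappa\varepsilon}A.\tag{3}$$
Define the normalized needle estimates and, using (2), their decrements:
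$$N_i=\frac{N(\theta_i)}A=\frac{h(\theta_i)}{2^i\delta},\qquad\Delta_i=N_{i-1}-N_i=\frac{h_2(\theta_{i-1})}{2^{i-1}\delta}\ge0.\tag{4}$$
The variance of an indicator is at most its mean. So one three-point needle gives an unbiased estimate of $\Delta_i$ with variance at most $(2/\delta)\,2^{-i}\Delta_i$.

**Theorem 6 (Variance Is Bounded by Margin).** *If $F$ is $(\varepsilon,\eta)$-far, $\theta_0\le1$ and $N_0\le2$, then $N_0\ge1+3\eta/4$. Moreover,*
$$2^{-i}\Delta_i\le(N_0-1)+\beta\qquad\text{for every }i\ge1\text{ with }\theta_i\le1.$$

*Proof.* We have $N_i\le N_0\le2$ and $8e^{-M^2/2}=\eta/8$. Theorem 4 therefore gives sets $G_i$ with
$$d(F,G_i)\le14M2^i\delta=2^i\varepsilon/8,\qquad\operatorname{Per}(G_i)\le(N_i+\eta/4)A.$$
Farness applied to $G_0$ gives the first claim.

Now apply Theorem 5 to $G_0$ and $G_i$ with $p=2^{-i}$. This is allowed because $d(G_0,G_i)\le2^i\varepsilon/4$. The resulting set is within $\varepsilon/8+\varepsilon/2$ of $F$, so
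$$1+\eta<N_0-2^{-i}(N_0-N_i)+\eta/4+\beta.$$
The second claim follows from $\Delta_i\le N_0-N_i$. ∎

## 5 Surprise 3: The Tax Is Capped at $\eta\approx\varepsilon$

**Theorem 7 (Free Slack).** *If $A\ge24\kappa$, every $(\varepsilon,\eta)$-far set is $(\varepsilon/2,\ \eta+\varepsilon/8)$-far.*

*Proof.* Suppose $d(F,G)\le\varepsilon/2$ and $\operatorname{Per}(G)\le(1+\eta+\varepsilon/8)A$. Apply Theorem 5 to $G$ and the empty set with $p=\varepsilon/4$. We obtain a set within $\varepsilon$ of $F$ whose perimeter is at most
$$(1+\eta+\varepsilon/8-\varepsilon/4)A+3\kappa\varepsilon\le(1+\eta)A.$$
So $F$ is not $(\varepsilon,\eta)$-far. ∎

*Proof of Theorem 3.* Either hypothesis gives $A\ge24\kappa$. By Theorem 7, it suffices to run the tester of Theorem 2(b) with parameters $\varepsilon/2$ and $\eta'=\max(\eta,\varepsilon/8)$. Since $\kappa/(A\eta'^2)\le1/(\varepsilon\eta')$, this gives
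$$Q\le\frac{C\log^{5/2}(2/\eta')}{\varepsilon(\varepsilon+\eta)}.$$

For the lower bound, take $r=\lceil2\log_2(1/\varepsilon)\rceil$ under the first hypothesis and $r=0$ under the second. Theorem 1 applies at slack $\max\{\eta,400(r+1)\varepsilon\}$. By monotonicity in $\eta$,
$$Q\ge\frac{c}{(r+1)^2\,\varepsilon(\varepsilon+\eta)}.\qquad∎$$

## 6 Surprise 4: Gaussian Space Never Needs Slack

The argument of §5 needs $A$ to be large. For a halfspace through the origin, Gaussian isoperimetry shows that a change of measure $\varepsilon$ removes only $O(\varepsilon^2)$ of area. A quadratic gain, however, is available for every set.

**Theorem 8 (Shrinking).** *Let $\theta\in(0,1]$ and $\theta\operatorname{Per}(G)\le\varepsilon/4$. There is a set $G'$ with*
$$d(G,G')\le\varepsilon,\qquad\operatorname{Per}(G')\le\frac{\operatorname{Per}(G)}{1+\theta^2/4}.$$

*Proof sketch.* Translate $G$ along a Brownian path while slowly dilating it. The perimeter, multiplied by the dilation factor, is a martingale. Stop if the set moves by $\varepsilon$. Full proof: Appendix E.

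**Corollary 9 (Testing Without Slack).** *For every $n$ and $A$,*
$$Q(n,A,\varepsilon,0)=\widetilde O(\varepsilon^{-4-4/n}).$$
*If $A\ge24\kappa$, then $Q(n,A,\varepsilon,0)=\widetilde O(\varepsilon^{-2})$.*

*Proof.* The upper bound in §5 used only $A\ge24\kappa$, so assume $A<24\kappa$. Put $\theta=\min\{1,\varepsilon/(16A)\}$ and $\eta=\theta^2/4$. By Theorem 8, every set of perimeter at most $(1+\eta)A$ is within $\varepsilon/2$ of a set of perimeter at most $A$. Hence every $(\varepsilon,0)$-far set is $(\varepsilon/2,\eta)$-far.

If $\theta=1$, Theorem 2(a) gives $O(1/\varepsilon)$ queries. Otherwise Theorem 2(b) gives
$$\widetilde O(A^2\varepsilon^{-3}+\kappa A^3\varepsilon^{-4})=\widetilde O(\kappa^4\varepsilon^{-4})=\widetilde O(\varepsilon^{-4-4/n}).\qquad∎$$

## 7 Related Work

**Testing surface area.** The closest work is Neeman (2014), whose tester remains in use as a subroutine (Chen et al., 2026). Rounding by a random level set is due to Kothari et al. (2014). Combining the coarea formula with the gradient bound of Bakry and Ledoux (1996) is Neeman's idea. Theorem 4 changes his weight function and lets the discarded levels depend on $F$. Theorem 7 is a higher-dimensional analogue of the step in Balcan et al. (2012) that deletes the shortest intervals.

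**Rare events and multilevel estimation.** Wang (2026) derives calibration-auditing rates from the fact that the Bernoulli variance is about the error rate. He bounds adaptive auditors by the chain rule for relative entropy, and Appendix A follows that pattern. None of his theorems is assumed here. Earlier needle testers already exploit the rarity of single crossings at one scale. What is new is the use of double crossings at all scales, together with Theorem 6. Telescoping across scales is the multilevel Monte Carlo method (Heinrich, 2001; Giles, 2008). The inequality $h(2\theta)\le2h(\theta)$ contained in (2) is the subadditivity used by Kindler and O'Donnell (2012). Our penalty is in the spirit of Maurer and Pontil (2009).

**Gaussian isoperimetry.** The Brownian construction in Theorem 8 comes from the stochastic approach of Barthe and Maurey (2000) and Eldan (2015). We add a stopping rule that controls the distance moved.

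## 8 Conclusion

Outside the range of small $n$ or $A$, testing Gaussian surface area takes $\widetilde\Theta(1/(\varepsilon(\varepsilon+\eta)))$ queries. Needles with three points attain this rate, and adaptivity saves at most logarithmic factors. For all $n$ and $A$, the property "area at most $A$" is testable in the standard sense with polynomially many queries. Theorems 2 and 4–7 also hold on the flat torus (Appendix F).

**Limitations and open problems.** The bounds in Theorem 3 differ by logarithmic factors. For bounded $A$ and $\eta=0$, we do not know whether the exponent in Corollary 9 is optimal. Theorem 8 is specific to Gaussian space. Constants are not optimized, and we report no experiments.

# Appendix

## A Full Proof of Theorem 1 (Adaptive Lower Bound)

**Step 1: Tiles.** Call the first $r+1$ coordinates $x_0,\dots,x_r$. Put
$$w=\frac{2(r+1)\varepsilon}{\eta A},\qquad J=\Bigl\lfloor\frac1{4w}\Bigr\rfloor.$$
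The hypotheses give $Aw\le1/200$, so $w$ and $rw$ are at most $1/200$. For $1\le j\le J$ and $\sigma\in\{\pm1\}^r$, define the convex set
$$K=\{x:\ x_0=(4j-2)w,\ \ \sigma_ix_i\ge2w\text{ for }1\le i\le r\}.$$
Let $\rho$ be the distance to $K$. The corresponding *tile* is $T=\{\rho\le w\}$, and its *cell* is $\{\rho<2w\}$. The $2^rJ$ cells are disjoint. Each lies in $\{0<x_0<1\}$ and in the orthant $\{\sigma_ix_i>0\}$.

The two flat faces of a tile give
$$\operatorname{Per}(T)\ge2\varphi(1)\Phi(-2w)^r\ge2\varphi(1)(1-2rw)2^{-r}\ge2^{-r}/3.$$

For an upper bound, the outer normal $\nu$ satisfies $1\le\sum_{i=0}^r|\nu_i|$. By convexity, the contribution of $|\nu_i|$ is at most $2\varphi(0)$ times the Gaussian measure of the projection of $T$ along $x_i$. That measure is at most $2^{-r}$ for $i=0$, and at most $2w\varphi(0)2^{1-r}$ for $i\ge1$. Hence
$$\operatorname{Per}(T)\le(0.8+1.3rw)2^{-r}\le2^{-r}.$$
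The total $B=\sum_T\operatorname{Per}(T)$ satisfies $B\ge J/3\ge1/(24w)$.

**Step 2: The area of tiles is expensive to remove.** We claim that for every union $U$ of tiles and every set $G$,
$$\operatorname{Per}(G)\ge\operatorname{Per}(U)-\frac{2(r+1)}w\,d(U,G).\tag{5}$$

Let $\chi(t)=\min(t/w,\,2-t/w)$ on $[0,2w]$. Define $z=\chi(\rho)\nabla\rho$ on the cells of the tiles in $U$, and $z=0$ elsewhere. Since $\rho\nabla\rho=x-\operatorname{proj}_Kx$, the field $z$ is Lipschitz. It satisfies $|z|\le1$ and equals the outer normal on $\partial U$.

Call $i\ge1$ *active* at $x$ if $\sigma_ix_i<2w$. Almost everywhere in a cell,
$$\operatorname{div}z=\chi'(\rho)+\frac{\chi(\rho)}\rho\cdot\#\{\text{active }i\},$$
so $|\operatorname{div}z|\le(r+1)/w$. Only $x_0$ and the active coordinates contribute to $x\cdot z$, so $|x\cdot z|\le\sqrt{1+4rw^2}\le2$. Thus $v=\operatorname{div}z-x\cdot z$ satisfies $|v|\le2(r+1)/w$.

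We may assume $\operatorname{Per}(G)<\infty$. The divergence theorem, with a cutoff at infinity, gives
$$\int_Gv\,d\gamma=\int_{\partial^*G}z\cdot\nu\,\varphi_n\,d\mathcal H^{n-1}\le\operatorname{Per}(G),$$
with equality for $G=U$. Subtracting proves (5).

**Step 3: Two priors.** Form $U$ by including each tile independently, with probability
$$p_0=(1-\eta/2)\frac AB\qquad\text{or}\qquad p_1=(1+3\eta)\frac AB\le96Aw<\frac12.$$
Under either prior, $\operatorname{Var}\operatorname{Per}(U)\le4A2^{-r}$. By Chebyshev's inequality, $\operatorname{Per}(U)$ is within $\eta A/2$ of its mean except with probability at most $16/(2^rA\eta^2)\le1/20$.

On that event, the first prior gives $\operatorname{Per}(U)\le A$. The second gives $\operatorname{Per}(U)>(1+2\eta)A$. In the latter case $U$ is $(\varepsilon,\eta)$-far by (5), because $2(r+1)\varepsilon/w=\eta A$.

**Step 4: Information.** A query reveals at most the inclusion bit of one tile. Given the past, an unseen bit has its prior law, and a bit already seen carries no information. By the chain rule, the relative entropy between the two laws of a $q$-query transcript is at most
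$$q\,\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le25q\eta^2\frac AB\le1200\,q(r+1)\varepsilon\eta.$$
A correct tester's acceptance probabilities under the two priors differ by at least $\frac13\cdot\frac{19}{20}-\frac1{20}>\frac14$. By Pinsker's inequality the relative entropy is at least $1/8$, and the theorem follows. ∎

## B Full Proof of Theorem 4 (Rounding)

If $\gamma(F)\in\{0,1\}$, take $G$ to be empty or all of $\mathbb R^n$. Otherwise write $h=h(\theta)>0$.

**Step 1: Smoothing.** Let $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z)$, and put $u=T_\rho f$ with $\rho=\sqrt{\cos\theta}$. The function $u$ is smooth and takes values in $(0,1)$. The operator $T_\rho$ is self-adjoint with spectrum in $[0,1]$, and $T_\rho^2=T_{\cos\theta}$. Therefore
$$h=2\,\mathbb E[u(1-u)],\qquad\mathbb E|u-f|=2(\mathbb Ef-\langle f,T_\rho f\rangle)\le h.\tag{6}$$

Let $I=\varphi\circ\Phi^{-1}$. The Bakry–Ledoux inequality (Neeman, 2014, Theorem 2.3) states that $|\nabla T_\rho f|\le\rho(1-\rho^2)^{-1/2}I(T_\rho f)$ for $[0,1]$-valued $f$. Since $1/\cos\theta\ge1+\theta^2/2$, it gives
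$$|\nabla u|\le\frac{\sqrt2}\theta I(u).\tag{7}$$

**Step 2: Two measures on levels.** Let $\Psi$ be the measure on $(0,1)$ with density
$$\psi(s)=\sqrt\pi\,\frac{s(1-s)}{I(s)}.$$
It is a probability measure, because $\int_{\mathbb R}\Phi(1-\Phi)=1/\sqrt\pi$. Concavity of $I$ gives $I(s)\ge\sqrt{2/\pi}\min(s,1-s)$, so $\psi\le3$. Also $I\le1/\sqrt{2\pi}$, so $\Psi((\frac14,\frac34))\ge0.4$.

By (6), $\mu(E)=\frac2h\,\mathbb E[u(1-u);\,u\in E]$ is another probability measure on $(0,1)$. For $a<b$, the coarea formula and (7) give
$$\int_a^b\psi(s)\operatorname{Per}(\{u>s\})\,ds=\mathbb E[\psi(u)|\nabla u|;\,a<u<b]\le N(\theta)\,\mu((a,b)).\tag{8}$$

**Step 3: Choosing the levels to discard.** Put $s_0=\Phi(-M)$, so $s_0\le\min(\frac14,\frac12e^{-M^2/2})$. Choose $a\in[s_0,\frac14]$ to maximize $(\mu-\Psi)((0,a])$. A maximizer exists by upper semicontinuity. Comparing it with $s_0$ and with larger values shows that
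$$(\mu-\Psi)((0,a])\ge-3s_0,\qquad\mu((a,s])\le\Psi((a,s])\quad\text{for }a<s\le\tfrac14.$$
The function $1/(s(1-s))$ is decreasing on $(0,\frac14]$, so the second property yields
$$\Pr[a<u\le\tfrac14]=\frac h2\int_{(a,1/4]}\frac{d\mu(s)}{s(1-s)}\le\frac{\sqrt\pi\,h}2\int_a^{1/4}\frac{ds}{I(s)}\le Mh.$$
The last step uses $(\Phi^{-1})'=1/I$.

Symmetrically, choose $b\in[\frac34,1-s_0]$ with
$$(\mu-\Psi)([b,1))\ge-3s_0,\qquad\Pr[\tfrac34\le u<b]\le Mh.$$

**Step 4: Conclusion.** Both measures have mass one, so
$$\mu((a,b))\le\Psi((a,b))+6s_0\le(1+15s_0)\,\Psi((a,b)).$$
By (8), some $s\in(a,b)$ gives a set $G=\{u>s\}$ with $\operatorname{Per}(G)\le(1+8e^{-M^2/2})N(\theta)$.

By (6), $d(F,\{u>\frac12\})\le2h$ and $\Pr[\frac14<u<\frac34]\le8h/3$. Hence
$$d(F,G)\le2h+\Pr[a<u<b]\le(2M+5)h\le7Mh.\qquad∎$$

## C Full Proof of Theorem 5 (Patching)

**Step 1: A random grid.** Let $D=G_0\triangle G_1$, and let $r$ attain the minimum defining $\kappa$. Put
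$$m=\lceil(4/\varepsilon)^{1/r}\rceil\le5\varepsilon^{-1/r}.$$
Draw $\xi$ uniformly from $(0,1)$. Cut space along the hyperplanes
$$x_i=\Phi^{-1}\Bigl(\frac{j+\xi}m\Bigr),\qquad1\le i\le r,\quad0\le j<m.$$
Every resulting open box $E$ has $\gamma(E)\le m^{-r}\le\varepsilon/4$.

Let $\sigma_E$ be the Gaussian area of $D\cap\partial E$, and let $s_i(y)$ be the Gaussian area of $D\cap\{x_i=y\}$. Fubini's theorem gives $\int s_i=\gamma(D)$. Each face belongs to two boxes and $\varphi\le1$, so
$$\mathbb E_\xi\sum_E\sigma_E=2m\sum_{i=1}^r\int s_i(y)\varphi(y)\,dy\le2rm\,\gamma(D)\le10\kappa\,\gamma(D).$$

For almost every $\xi$, two further properties hold. The hyperplanes carry none of the perimeter of $G_0$ or $G_1$, since only countably many parallel hyperplanes can do so. Also, by Fubini, almost every point on the hyperplanes is a Lebesgue point of both indicators. Fix such a $\xi$ with $\sum_E\sigma_E\le10\kappa\gamma(D)$.

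**Step 2: Gluing.** For a union $S$ of boxes, let $G_S$ equal $G_1$ on $S$ and $G_0$ elsewhere. We use the gluing formula for functions of bounded variation (Ambrosio et al., 2000, Theorem 3.84). It says that the perimeter measure of $G_S$ is that of $G_1$ inside $S$, that of $G_0$ outside $S$, and surface measure on the part of $\partial^*S$ where the two traces differ. By our choice of $\xi$, that part lies in $D$ up to a null set. Writing $\operatorname{Per}(\cdot\,;E)$ for perimeter inside $E$, we get
$$\operatorname{Per}(G_S)\le\operatorname{Per}(G_0)+\sum_{E\subset S}v_E,\qquad v_E=\operatorname{Per}(G_1;E)-\operatorname{Per}(G_0;E)+\sigma_E.$$

**Step 3: Choosing the boxes.** Minimize $\sum_Et_Ev_E$ over $t_E\in[0,1]$ subject to
$$\sum_Et_E\,\gamma(D\cap E)\le\varepsilon/4.$$
The point $t\equiv p$ is feasible. There is only one constraint besides the bounds, so an optimal vertex has at most one fractional coordinate. Round that coordinate to $1$ if its $v_E$ is negative, and to $0$ otherwise.

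Rounding does not increase the objective, and it adds at most $\varepsilon/4$ to the constraint. The selected union $S$ therefore satisfies $d(G_S,G_0)\le\varepsilon/2$ and
$$\sum_{E\subset S}v_E\le p\sum_Ev_E\le p\bigl(\operatorname{Per}(G_1)-\operatorname{Per}(G_0)\bigr)+10\kappa\cdot\frac\varepsilon4.\qquad∎$$

## D Full Proof of Theorem 2 (Nonadaptive Upper Bound)

Use the notation of (3) and (4). All needles below are independent.

**Step 1: Very small $A$.** Suppose $\theta_0>1$, that is, $\sqrt{2/\pi}\,A<\delta$. If $\operatorname{Per}(F)\le A$, then (1) gives $h(1)\le\delta\le\varepsilon/112$.

If $F$ is far, it is more than $\varepsilon$ away from both $\emptyset$ and $\mathbb R^n$, so $\operatorname{Var}f\ge\varepsilon/2$. The Hermite expansion then gives
$$h(1)\ge2(1-\cos1)\operatorname{Var}f\ge0.45\,\varepsilon.$$
So $O(1/\varepsilon)$ needles separate the two cases. From now on assume $\theta_0\le1$.

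**Step 2: A coarse check.** Estimate $N_0$ from $q_0=\lceil80/\delta\rceil$ needles, and reject if the estimate exceeds $3/2$. The variance is at most $N_0/(q_0\delta)$. If $N_0\le1$ or $N_0\ge2$, then $(N_0-3/2)^2\ge N_0/8$, so the check errs with probability at most $1/10$.

By (1) and Theorem 6, it remains to separate two cases with error at most $1/10$:

- **Yes:** $N_0\le1$.
- **No:** $F$ is far and $1+3\eta/4\le N_0\le2$.

Estimating $N_0$ from $O(1/(\delta\eta^2))$ needles does this, which proves (a).

**Step 3: The penalized statistic.** Let $\Lambda=\lceil\log_2(2/\eta)\rceil$, and let $\ell\le\Lambda$ be the largest index with $\theta_\ell\le1$. Then $2^{-\ell}\le\eta/2+2\theta_0$. Put
$$\omega=\frac{\eta}{4(\eta+\beta)},\qquad R=\frac\omega\Lambda\sum_{i=1}^\ell2^{-i}\Delta_i,$$
and define
$$S=N_0-R=N_\ell+\sum_{i=1}^\ell\Bigl(1-\frac{\omega2^{-i}}\Lambda\Bigr)\Delta_i.$$
Using (4), estimate $N_\ell$ from $q$ two-point needles and each $\Delta_i$ from $q$ three-point needles. This gives an unbiased estimate $\widehat S$. Reject if $\widehat S>1+\eta/4$.

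The coefficients lie in $[0,1]$, and each indicator has variance at most its mean. Hence
$$\operatorname{Var}\widehat S\le\frac1q\left(\frac{N_\ell}{2^\ell\delta}+\sum_{i=1}^\ell\frac{\Delta_i}{2^{i-1}\delta}\right)\le\frac2{q\delta}\left(2^{-\ell}+\frac{\Lambda R}\omega\right).\tag{9}$$

**Step 4: The margin.** We claim that $S$ lies on the correct side of $1+\eta/4$, at distance at least $\max(R,\eta/4)$.

In the Yes case this follows from $S\le1-R$.

In the No case put $g=N_0-1\ge3\eta/4$. Theorem 6 gives
$$R\le\omega(g+\beta)=\frac\eta4\cdot\frac{g+\beta}{\eta+\beta}\le\frac{\max(g,\eta)}4\le\frac g3.$$
Since also $\eta/4\le g/3$,
$$S-(1+\eta/4)=g-R-\eta/4\ge g/3\ge\max(R,\eta/4).$$

**Step 5: The number of queries.** The squared margin is at least $\eta^2/16$ and at least $R\eta/4$. By (9) and Chebyshev's inequality, the error probability is at most
$$\frac2{q\delta}\left(\frac{16\cdot2^{-\ell}}{\eta^2}+\frac{4\Lambda}{\omega\eta}\right)\le\frac{C\Lambda M}q\left(\frac1{\varepsilon\eta}+\frac\kappa{A\eta^2}\right).$$
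Here we used $\theta_0/\delta=\sqrt{\pi/2}/A$, the identity $1/\omega=4+12\kappa\varepsilon/(A\eta)$, and $\kappa\ge1$.

Choose $q$ to make this at most $1/10$. The tester is nonadaptive and makes $2q_0+(3\ell+2)q$ queries. Since $\Lambda^2M=O(\log^{5/2}(2/\eta))$, part (b) follows. ∎

## E Full Proof of Theorem 8 (Shrinking)

Let $P=\operatorname{Per}(G)$ and $t_0=\sin^2\theta<1$. For a standard Brownian motion $B_t$ in $\mathbb R^n$, define
$$G_t=\{x:\ \sqrt{1-t}\,x+B_t\in G\},\qquad0\le t\le t_0.$$
Translations and dilations act continuously on $L^1_{\mathrm{loc}}$, so $t\mapsto d(G,G_t)$ is continuous. Let $\tau$ be the first time this distance equals $\varepsilon$, or $t_0$ if there is no such time. Then $d(G,G_\tau)\le\varepsilon$ always.

**Step 1: A martingale.** Let $p_s$ be the density of $\mathcal N(0,sI_n)$. A change of variables gives
$$\frac{\operatorname{Per}(G_t)}{\sqrt{1-t}}=\int_{\partial^*G}p_{1-t}(y-B_t)\,d\mathcal H^{n-1}(y).$$
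For each $y$, the integrand is a bounded martingale on $[0,t_0]$ that starts at $\varphi_n(y)$. Optional stopping and Tonelli's theorem give
$$\mathbb E\bigl[\operatorname{Per}(G_\tau)(1-\tau)^{-1/2}\bigr]=P.\tag{10}$$
In particular $\mathbb E\operatorname{Per}(G_\tau)\le P$.

**Step 2: Early stopping is unlikely.** The quantity $\mathbb E\,d(G,G_{t_0})$ is the crossing probability $h(\theta)$ of the set $G$. By (1) it is at most $\theta P$.

Given the path up to $\tau$, the strong Markov property gives
$$G_{t_0}=\{x:\ x\cos\theta'+Z\sin\theta'\in G_\tau\},\qquad\cos\theta'=\sqrt{\frac{1-t_0}{1-\tau}}\ge\cos\theta,$$
with $Z$ a fresh standard Gaussian vector. Applying (1) to $G_\tau$ yields
$$\mathbb E\,d(G_\tau,G_{t_0})\le\theta\,\mathbb E\operatorname{Per}(G_\tau)\le\theta P.$$
By the triangle inequality, $\mathbb E\,d(G,G_\tau)\le2\theta P\le\varepsilon/2$. On $\{\tau<t_0\}$ this distance equals $\varepsilon$, so $\Pr[\tau<t_0]\le1/2$.

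**Step 3: Conclusion.** It follows that
$$\mathbb E(1-\tau)^{-1/2}\ge\frac12+\frac1{2\cos\theta}\ge1+\frac{\theta^2}4.$$
By (10), some outcome has $\operatorname{Per}(G_\tau)\le P/(1+\theta^2/4)$. Take $G'=G_\tau$ for that outcome. ∎

## F The Flat Torus

On $(\mathbb R/\mathbb Z)^n$ with Lebesgue measure, put $X_\theta=X+\theta Z$ with $X$ uniform, and $u(x)=\mathbb Ef(x+\theta Z/\sqrt2)$. The proofs of Theorems 2 and 4–7 use only the following facts about the space.

- The process $X_\theta$ is stationary, which gives (2).
- Inequalities (1) and (7) hold with the same constants (Neeman, 2014, equation (1) and Theorem 2.3).
- The smoothing operator has Fourier multipliers $e^{-\pi^2\theta^2|k|^2}\in[0,1]$, and its square is the transition operator from $X_0$ to $X_\theta$. This gives (6). It also gives $h(1)\ge2(1-e^{-2\pi^2})\operatorname{Var}f$, as needed in Step 1 of Appendix D.
- Cuts at $x_i=(j+\xi)/m$ give boxes of measure $m^{-r}$, with $\mathbb E\sum_E\sigma_E=2rm\operatorname{vol}(D)$, as needed in Appendix C.

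Those five theorems therefore hold on the torus as stated. In particular, surface area on the torus is testable without slack using $\widetilde O(\varepsilon^{-2})$ queries whenever $A\ge24\kappa$.
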